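\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\U}{\mathbb U}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\title{A Sharp Smoothness Threshold for Evaluating Surrogates\\ across Treatment Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surrogate regret, gain and efficiency describe how well a budget-constrained treatment rule built from a surrogate serves the primary outcome. The existing root-$n$ theory for these measures needs a margin exponent above one, which can occur only for a null set of budgets. We ask whether averaging over budgets restores the root-$n$ rate. We study two randomized samples with $d\ge2$ covariates whose density is $s$-H\"older and bounded below. Both conditional treatment effects are positive and $s$-H\"older, and their distributions have bounded densities. We show that the averaged measures are uniformly root-$n$ estimable if $s>\max\{d,3(d-1)/2\}$. Below this threshold they are not, once the constants of the model are large enough. For $1\le s<d$ the minimax exponent is $s/(2s+d)$, so the first-order error term in the existing bounds cannot be removed by any estimator. The exponent is discontinuous in $s$: with two or three covariates it jumps from $1/3$ to $1/2$ at $s=d$. The lower bounds hold even when the effect on the primary outcome is known and affine. The upper bounds are attained by a debiased $U$-statistic, which is asymptotically normal above the threshold.
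\end{abstract}

\section{Introduction}

When a treatment is scarce and its real benefit takes a long time to observe, it is common to rank individuals by their conditional average treatment effect (CATE) on a surrogate and to treat the top fraction $\lambda$. \citet{xu2025} proposed to judge a surrogate by the performance of this individualized treatment rule (ITR) on the primary outcome. They introduced the $\lambda$-surrogate regret, gain and efficiency, and gave augmented inverse probability weighted estimators for them. Each of their three error bounds contains the term
\begin{equation}\label{eq:D5}
D_{5,n}=\left(\|\hat\tau_S-\tau_S\|_\infty+|\hat t_\lambda-t_\lambda|\right)^{\beta_2}.
\end{equation}
Here $\tau_S$ is the surrogate CATE, $t_\lambda$ is its $(1-\lambda)$-quantile, and $\beta_2$ is the margin exponent at that quantile. Their normal limits require $D_{5,n}=o_P(n^{-1/2})$.

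This requirement is rarely met. Whatever the distribution, $\beta_2\le1$ for almost every budget, and $\tau_S$ would then have to be learned faster than a parametric model allows. A natural remedy is to average over budgets, as one does when reporting the area under a Qini curve. The average depends on all level sets of $\tau_S$, so one may hope that errors in $\hat\tau_S$ cancel. Experience with smooth integral functionals suggests that H\"older smoothness $s>d/4$ or $s>d/2$, in dimension $d$, would be enough.

We show that much more is needed. Consider a randomized design with $d\ge2$, an $s$-H\"older covariate density bounded below, positive $s$-H\"older CATEs, and margin exponent one uniformly over thresholds. The threshold for root-$n$ estimation of each averaged measure is
\begin{equation}\label{eq:star}
s^*=\max\left\{d,\ \tfrac32(d-1)\right\}.
\end{equation}
Above $s^*$ we construct a uniformly root-$n$ consistent and asymptotically normal estimator. Below $s^*$, and for large enough model constants, every estimator is polynomially slower. For $1\le s<d$, the single averaged number has the same minimax exponent as the entire function $\tau_S$. In that range no method improves polynomially on the first-order error in \eqref{eq:D5}. The exponent then jumps at $s=d$, and for $d\ge4$ it jumps again at $s^*$.

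Both parts of \eqref{eq:star} have a geometric source. If $s<d$, a smooth CATE can be nearly constant on most small neighborhoods and still have a bounded density. If $s<3(d-1)/2$, it can behave in this way along a hypersurface across which it has a cubic inflection. In either case, undetectable perturbations reorder many nearly tied individuals. The main work in the upper bound is to show that no other configuration obstructs root-$n$ estimation once $s>s^*$.

Section 2 gives the model and reviews earlier work. Section 3 illustrates the obstacles, and Section 4 defines the averaged measures. Section 5 presents the estimators and the upper and lower bounds. Section 6 discusses limitations. The longer proofs are in the Supplementary Material.

\section{Setup}

\subsection{Basic Notation and Assumptions}

Let $A\in\{0,1\}$ be the treatment and $X\in[0,1]^d$ the covariates, with $d\ge2$. The primary outcome $Y=Y(A)$ and the surrogate $S=S(A)$ take values in $[0,1]$. We abbreviate the two CATEs as
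\[
w(x)=\tau_Y(x)=E[Y(1)-Y(0)\mid X=x],\qquad f(x)=\tau_S(x)=E[S(1)-S(0)\mid X=x].
\]
As in \citet{xu2025}, we observe two independent samples from one population: $\mathcal D_1$ records $(A,X,Y)$ and $\mathcal D_2$ records $(A,X,S)$. Each has $2n$ units. We write $X'$ for an independent copy of $X$.

For $s>0$, let $[g]_s$ be the largest H\"older seminorm of order $s-\lceil s\rceil+1$ among the derivatives of $g$ of order $\lceil s\rceil-1$. The norm $\|g\|_{C^s}$ adds to $[g]_s$ the supremum norms of all derivatives of order less than $s$.

\begin{assumption}[Randomized design]\label{a1}
Given $X$, the treatment is independent of the potential outcomes. The propensity score $e(x)$ is known and lies in $[1/L,1-1/L]$. The density $q$ of $X$ is unknown, with $q\ge1/L$ and $\|q\|_{C^s}\le L$.
\end{assumption}

\begin{assumption}[Smooth positive effects]\label{a2}
The functions $f$ and $w$ are positive, and $\|f\|_{C^s},\|w\|_{C^s}\le L$.
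\end{assumption}

\begin{assumption}[Uniform margin]\label{a3}
For $g\in\{f,w\}$, all $t\in\mathbb R$ and all $u>0$, we have $P(|g(X)-t|\le u)\le Lu$.
\end{assumption}

Let $\cP(s,L)$ be the resulting model. Positivity means that the surrogate preserves the sign of the effect and that every budget binds, as in Example 3 of \citet{xu2025}. Only the ranking is then at issue. Assumption \ref{a3} is their margin condition with all exponents equal to one and a common constant. It says that $f(X)$ and $w(X)$ have bounded densities.

\subsection{Related Literature}

One line of work concerns a single threshold. \citet{chengao2025} and \citet{chen2025} study integrals over the set where a regression function is positive. When the gradient is bounded away from zero on the boundary of that set and the function is smooth enough, they obtain the rate $n^{-s/(2s+1)}$. \citet{munch2026} show that the distribution function of a CATE is not pathwise differentiable at a point, although its antiderivative is. We average over thresholds and make no assumption on the gradient.

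Another line obtains root-$n$ inference for summaries of a ranking. \citet{yadlowsky2025} treat the Qini coefficient and related averages for a given score. \citet{escanciano2026} develop debiased $U$-statistics, and apply them to the Gini coefficient and the area under the ROC curve of an unknown regression function. In those applications the same function ranks the units and evaluates the ranking, so exchanging two nearly tied units costs little. For a surrogate the two functions differ, and such an exchange can have a cost of order one. Our estimator is a smoothed version of their first-order correction. Our contribution is the analysis of its bias and the matching threshold from below, for which we know no earlier counterpart.

For smooth integral functionals, the root-$n$ threshold is $d/4$ and the exponent is continuous in $s$ \citep{bickel1988,birge1995}. Our lower bounds use moment matching, as \citet{lepski1999} did for nonsmooth functionals. The hard instances descend from the counterexample of \citet{whitney1935} and its version with sums of Cantor staircases \citep{grinberg1985}. The upper bound uses the quantitative Sard theorem of \citet{yomdin1983} and extends the stationary set method of \citet{basu2021} to H\"older functions.

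\section{Two Obstacles to Root-$n$ Evaluation}

The first obstacle is that a large margin exponent is exceptional. This is an elementary consequence of Lebesgue's differentiation theorem.

\begin{proposition}\label{p:null}
For any law of $\tau_S(X)$, the budgets $\lambda$ at which $P(|\tau_S(X)-t_\lambda|\le u)=O(u^{\beta_2})$ for some $\beta_2>1$ form a Lebesgue null set.
\end{proposition}

\begin{proof}
The monotone function $\lambda\mapsto t_\lambda$ has a finite derivative at almost every $\lambda$. At such a point, the set $\{\lambda':|t_{\lambda'}-t_\lambda|\le u\}$ has length at least $cu$ for some $c>0$ and all small $u$. Its length equals $P(|\tau_S(X)-t_\lambda|\le u)$.
\end{proof}

The second obstacle remains after averaging over budgets. Let $h$ be slightly smaller than $n^{-1/(2s+d)}$, so that a bump of width $h$ and height $h^s$ is below the noise level. The next two examples are informal. Section \ref{s:lower} gives the exact constructions.

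\begin{example}[A staircase ranking]
Let $f$ be a sum of $d$ smooth staircases, one in each covariate, that varies by about $h^s$ on most cubes of side $h$. Such a cube has mass $h^d$. This is compatible with Assumption \ref{a3} when $h^d\ll h^s$, that is, when $s<d$. Individuals in distant cubes can be nearly tied on the surrogate and yet have very different primary effects. Bumps of height $h^s$ reorder a fraction of about $h^s$ of all pairs.
\end{example}

\begin{example}[A staircase with an inflection]
Let $f(y,z)=W(y)+z^3$, where $W$ is a staircase in $d-1$ covariates. Near $z=0$, the function varies by about $h^s$ on slabs of mass $h^{d-1}h^{s/3}$. This is compatible with Assumption \ref{a3} when $s<3(d-1)/2$. Bumps reorder a fraction of about $h^{4s/3}$ of all pairs within these slabs, and $h^{4s/3}\gg n^{-1/2}$ throughout that range of $s$.
\end{example}

\section{Budget-Averaged Surrogate Evaluation Measures}

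Under Assumption \ref{a2}, the surrogate-optimal rule with budget $\lambda$ is $\pi_{S,\lambda}(x)=\one\{f(x)>t_\lambda\}$. The rule $\pi_{Y,\lambda}$ is defined in the same way from $w$. The gain, efficiency and regret of \citet{xu2025} are
\[
G(\lambda)=E[w\,\pi_{S,\lambda}],\qquad V(\lambda)=E[w\,(\pi_{S,\lambda}-\lambda)],\qquad R(\lambda)=E[w\,(\pi_{Y,\lambda}-\pi_{S,\lambda})].
\]

\begin{definition}[Averaged measures]
We write $\bar G$, $\bar V$ and $\bar R$ for the integrals of $G(\lambda)$, $V(\lambda)$ and $R(\lambda)$ over $\lambda\in(0,1)$.
\end{definition}

An individual is treated for a set of budgets whose length is that individual's percentile rank. Hence
\begin{equation}\label{eq:rep}
\bar G=E[w(X)\one\{f(X)>f(X')\}],\qquad \bar V=\bar G-\tfrac12E[w(X)],\qquad \bar R=\bar G_Y-\bar G,
\end{equation}
where $\bar G_Y=E[w(X)\one\{w(X)>w(X')\}]$. The averaged efficiency $\bar V$ is the Qini coefficient of the population surrogate ranking. From now on, $\theta$ denotes any one of $\bar G,\bar V,\bar R$.

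\begin{definition}[Minimax exponent]
The exponent $\gamma(s,d)$ is the supremum of the numbers $\gamma$ with the following property: for every $L$, some estimator satisfies $\sup_{P\in\cP(s,L)}P(|\hat\theta-\theta|>n^{-\gamma})\to0$.
\end{definition}

For $s'>s$ we have $\cP(s',L)\subset\cP(s,CL)$ with a constant $C$. Thus $\gamma(s,d)$ is nondecreasing in $s$.

\section{Estimation and Inference}

\subsection{Constructing the Estimators}

Let $\Gamma^Y=Y\{A/e(X)-(1-A)/(1-e(X))\}$, and define $\Gamma^S$ in the same way from $S$. These variables are bounded and have conditional means $w(X)$ and $f(X)$. Choose $h\asymp(\log n/n)^{1/(2s+d)}$ to be a power of $1/2$, and put $b=h^s\log n$. Let $K$ be the distribution function with density $K'(u)=\frac{15}{16}(1-u^2)_+^2$.

\begin{definition}[Sample-splitting estimators]\label{d:est}
Using half of each sample, compute $\hat w$ and $\hat f$ by least squares regression of $\Gamma^Y$ and $\Gamma^S$ on polynomials of degree less than $s$, separately on each dyadic cube of side $h$. Let $\U_1$ and $\U_2$ denote averages over ordered pairs $i\ne j$ in the remaining halves of $\mathcal D_1$ and $\mathcal D_2$. With $\hat f_i=\hat f(X_i)$ and $\hat w_i=\hat w(X_i)$, set
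\begin{gather*}
\hat G=\U_1\left[\Gamma^Y_iK\Big(\frac{\hat f_i-\hat f_j}{b}\Big)\right]
+\U_2\left[(\Gamma^S_i-\hat f_i)\,\frac{\hat w_i-\hat w_j}{b}\,K'\Big(\frac{\hat f_i-\hat f_j}{b}\Big)\right],\\
\hat V=\hat G-\tfrac12\U_1[\Gamma_i^Y],\qquad
\hat R=\U_1\left[\Gamma^Y_iK\Big(\frac{\hat w_i-\hat w_j}{b}\Big)\right]-\hat G.
\end{gather*}
\end{definition}

The second term of $\hat G$ uses surrogate residuals to correct for errors in the ranking. The estimators of \citet{xu2025} have no such term.

\subsection{Upper Bounds}

The bias is governed by how flat $f$ can be inside small cubes. For a cube $Q$, define
\[
m_Q(u)=\sup_{t\in\mathbb R}\vol\{x\in Q:|f(x)-t|\le u\},\qquad \Sigma_h=\sum_Q m_Q(h^s),
\]
where the sum runs over the dyadic cubes of side $h$. Each cube may choose its own level $t$, so Assumption \ref{a3} alone does not make $\Sigma_h$ small.

\begin{lemma}\label{l:bias}
Suppose Assumptions \ref{a1}--\ref{a3} hold with $s>d$. On the event $\|\hat f-f\|_\infty+\|\hat w-w\|_\infty\le Ch^s$, and for large $n$,
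\[
\big|E[\hat G\mid\hat f,\hat w]-\bar G\big|\le C'\left\{h^{2s}+h^s(\log n)^2\,\Sigma_h\right\}.
\]
\end{lemma}

Since $h^{s+d/2}$ equals $n^{-1/2}$ up to logarithms, we need $\Sigma_h$ to be polynomially smaller than $h^{d/2}$. The next lemma is the central step.

\begin{lemma}\label{l:geom}
Suppose Assumptions \ref{a1}--\ref{a3} hold.
\begin{itemize}
\item[(i)] If $s>d$, then $\Sigma_h\le C_\eta h^{s-d+1-\eta}$ for every $\eta>0$.
\item[(ii)] If $s>s^*$, then $\Sigma_h\le Ch^{d/2+\eta_0}$ for some $\eta_0=\eta_0(s,d)>0$.
\end{itemize}
The constants are uniform over $\cP(s,L)$ and over dyadic $h\le1$.
\end{lemma}

\begin{theorem}\label{t:upper}
For every $\eta>0$, the estimators in Definition \ref{d:est} satisfy, uniformly over $\cP(s,L)$,
\[
\hat\theta-\theta=
\begin{cases}
O_P\big(n^{-s/(2s+d)+\eta}\big)&\text{if }s>0,\\
O_P\big(n^{-1/2}+n^{-(2s-d+1)/(2s+d)+\eta}\big)&\text{if }s>d,\\
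O_P\big(n^{-1/2}\big)&\text{if }s>s^*.
\end{cases}
\]
\end{theorem}

To state the limit law, let $p_f$ be the density of $f(X)$. For $g\in\{f,w\}$, put
\begin{gather*}
\phi_g=\Gamma^Y\,P\{g(X')<g(X)\mid X\}+E[w(X')\one\{g(X')>g(X)\}\mid X],\\
\omega(X)=p_f(f(X))\,\{w(X)-E[w(X)\mid f(X)]\}.
\end{gather*}

\begin{proposition}\label{p:clt}
If $s>s^*$, then for each $P\in\cP(s,L)$,
\[
n^{1/2}(\hat\theta-\theta)\xrightarrow{d}N\Big(0,\ \operatorname{Var}(\phi)+E\big[\omega(X)^2\{\Gamma^S-f(X)\}^2\big]\Big),
\]
where $\phi$ equals $\phi_f$, $\phi_f-\Gamma^Y/2$ and $\phi_w-\phi_f$ for $\bar G$, $\bar V$ and $\bar R$, respectively.
\end{proposition}

The second variance component is the cost of learning the ranking. The variance formula is bounded over $\cP(s,L)$ for every $s$. The failure below $s^*$ is therefore not caused by a diverging first-order variance.

\subsection{Lower Bounds and the Threshold}

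\begin{theorem}\label{t:lower}
Consider either of the following cases:
\begin{itemize}
\item[(I)] $1\le s<d$, and $\vartheta=0$;
\item[(II)] $d\le s<k(d-1)/(k-1)$ for an integer $k\ge3$, and $\vartheta=1/k$.
\end{itemize}
For every $\gamma>(1+\vartheta)s/(2s+d)$ there is an $L$ such that
\[
\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{P\in\cP(s,L)}P\big(|\hat\theta-\theta|>n^{-\gamma}\big)\ge\frac12 .
\]
This remains true in a submodel where $X$ is uniform, $e=1/2$, and $\tau_Y$ is a known affine function.
\end{theorem}

In particular, additional primary-outcome data cannot help. The theorem also applies to estimating any of the curves $G(\cdot)$, $V(\cdot)$, $R(\cdot)$ in $L_1(d\lambda)$, because a curve estimate can be integrated. In Case (I), the resulting lower bound matches the exponent of the optimal rate for $\|\hat\tau_S-\tau_S\|_\infty$. This is the sense in which \eqref{eq:D5} with $\beta_2=1$ cannot be improved.

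\begin{corollary}\label{c:main}
Under Assumptions \ref{a1}--\ref{a3}, $\gamma(s,d)=1/2$ for $s>s^*$ and $\gamma(s,d)<1/2$ for $s<s^*$. Moreover:
\begin{itemize}
\item[(i)] For $1\le s<d$, $\gamma(s,d)=s/(2s+d)$.
\item[(ii)] For $d<s<s^*$, let $k$ be the largest integer strictly below $s/(s-d+1)$. Then
\[
\frac{2s-d+1}{2s+d}\le\gamma(s,d)\le\frac{s+s/k}{2s+d}.
\]
\item[(iii)] The exponent jumps at $s=d$ from $1/3$ to at least $(d+1)/(3d)$, and to $1/2$ if $d\in\{2,3\}$. If $d\ge4$, it jumps again at $s^*$, from $(2d-2)/(4d-3)$ to $1/2$.
\end{itemize}
\end{corollary}

\section{Discussions}

Averaging over budgets permits root-$n$ evaluation of a surrogate under a margin condition that can hold at all budgets at once. In the worst case, however, it requires many derivatives. With $12$ continuous covariates the threshold is $16.5$. Uniformly valid root-$n$ inference at lower smoothness needs further structure. An alternative is to change the target and evaluate a fitted ranking on held-out data, as in \citet{yadlowsky2025}.

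Some questions remain. We do not settle the boundary case $s=s^*$. For $d\ge4$, the two bounds in Corollary \ref{c:main}(ii) meet only as $s$ increases to one of the values $k(d-1)/(k-1)$. The constant $L$ in Theorem \ref{t:lower} depends on $\gamma$, so the exponents refer to the family of models and not to one fixed $L$. Finally, the upper bounds use a known $s$, a known propensity score and a smooth covariate density. The lower bounds carry over to larger models without these restrictions.

\newpage
\begin{center}\Large\bf Supplementary Material\end{center}
\setcounter{section}{0}\setcounter{lemma}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Auxiliary Lemmas}

Constants $c,C>0$ may change from line to line. They depend only on $s,d,L$ and on parameters declared fixed. For vectors and matrices, $|\cdot|$ is the largest absolute entry. A semialgebraic set or function has \emph{bounded complexity} if the number and degrees of the polynomials defining it are bounded by such a constant. Projections preserve bounded complexity, by the Tarski--Seidenberg theorem. We use two further published facts.

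\begin{itemize}
\item[(F1)] Let $p$ be a polynomial of bounded degree, $Q$ a cube of side $\ell$, and $u>0$. Then $p(\{x\in Q:|\nabla p(x)|\le u\})$ is covered by $C$ intervals of length $u\ell$ \citep{yomdin1983}.
\item[(F2)] Let $H(t,x)$ be a bounded semialgebraic function of bounded complexity on $\mathbb R\times Q$. Then $t\mapsto\int_QH(t,x)\,dx$ changes monotonicity at most $C$ times. Indeed, the integral is definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$, jointly in $t$ and the coefficients defining $H$ and $Q$ \citep[Theorem 1.3]{cluckers2011}, so Proposition 2.8 of \citet{basu2021} applies.
\end{itemize}

We also need an elementary bound. For a polynomial $p$ of bounded degree, a cube $Q$ of side $\ell$, and $r>0$,
\begin{equation}\label{eq:logder}
\vol\{x\in Q:|\partial_ip(x)|>|p(x)|/r\}\le Cr\ell^{d-1}.
\end{equation}
To see this, restrict $p$ to a line in direction $i$. If the restriction vanishes identically, the set misses the line. Otherwise $p'/p=\sum_l(x_i-z_l)^{-1}$, where the $z_l$ are the complex roots. The inequality then forces $x_i$ to lie within $r\deg p$ of a root. Fubini's theorem gives \eqref{eq:logder}.

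\subsection{Proof of Lemma \ref{l:bias}}

\begin{lemma}[Stationary sets of H\"older functions]\label{l:tv}
Let $s>d$. Fix a continuous function $\Theta$ that is supported in $[-1,1]$ and polynomial on each of finitely many intervals. Let $g,\psi$ be functions on $[0,1]^d$ with $[g]_s\le C$ and $\|\psi\|_{C^s}\le C$. Then the total variation of $t\mapsto\int\Theta(t-g(x))\psi(x)\,dx$ is at most $C'm$, where $m=\sup_t\vol\{|g-t|\le1\}$.
\end{lemma}

\begin{proof}
Let $g_j$ and $\psi_j$ be the piecewise Taylor polynomials of degree less than $s$ on the dyadic cubes of side $2^{-j}$. Their errors are at most $C2^{-js}$. Put $H_j(t,x)=\Theta(t-g_j(x))\psi_j(x)$ and $H_{-1}=0$. Since $\Theta$ is Lipschitz,
\[
|H_j(t,x)-H_{j-1}(t,x)|\le C2^{-js}\,\one\{|g(x)-t|\le C\},\qquad j\ge0.
\]
For a dyadic cube $Q$ of side $2^{-j}$, the function $t\mapsto\int_Q(H_j-H_{j-1})\,dx$ is therefore bounded by $C2^{-js}m$. By (F2), so is its total variation. Summing over the $2^{jd}$ cubes and over $j$ gives $Cm\sum_j2^{-j(s-d)}\le C'm$. The series converges pointwise to the function in the statement, and total variation is lower semicontinuous.
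\end{proof}

\begin{proof}[Proof of Lemma \ref{l:bias}]
Treat $\hat f,\hat w$ as fixed. Write $\delta=f-\hat f$, and for any function $g$ write $\Delta g=g(X)-g(X')$. For large $n$ we have $\|\delta\|_\infty\le b/2$, and Assumption \ref{a3} gives $E[b^{-1}K'(\Delta\hat f/b)]\le C$. Since $K'$ is even, the second term of $\hat G$ has mean
\[
E[\delta(X)\,\Delta\hat w\;b^{-1}K'(\Delta\hat f/b)]=E[\hat w(X)\,\Delta\delta\;b^{-1}K'(\Delta\hat f/b)].
\]
Replacing $\hat w$ by $w$ changes this by $O(h^{2s})$. Put $g_v=\hat f+v\delta$. By Taylor's formula, the bias is $O(h^{2s})$ plus
\begin{equation}\label{eq:two}
E\big[w(X)\{K(\Delta f/b)-\one(\Delta f>0)\}\big]-\int_0^1(1-v)\,E\big[w(X)K''(\Delta g_v/b)(\Delta\delta/b)^2\big]\,dv .
\end{equation}

For $j\in\{0,1,2\}$ and $v\in[0,1]$, consider
\[
F_\Theta(t)=\int\Theta\Big(\frac{t-g_v(x')}{b}\Big)\Big(\frac{\delta(x')}{b}\Big)^jq(x')\,dx'.
\]
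On each dyadic cube of side $h$, $\hat f$ is a polynomial of degree less than $s$. After rescaling that cube to the unit cube, $[g_v/b]_s$ and $[\delta/b]_s$ are at most $Lh^s/b\le L$. Also $|\delta/b|\le1$, so the rescaled $(\delta/b)^jq$ has bounded $C^s$ norm by interpolation. Applying Lemma \ref{l:tv} on every cube gives
\begin{equation}\label{eq:tv}
\|F_\Theta'\|_1\le C\sum_Qm_Q(2b)\le C\Sigma_h\log n.
\end{equation}

For the first term of \eqref{eq:two}, take $v=1$, $j=0$ and $\Theta(u)=\int_{-\infty}^u\{K(t)-\one(t>0)\}\,dt$. This function is supported in $[-1,1]$ because its integrand is odd. The term equals $E[w(X)\,bF_\Theta'(f(X))]$. As $f(X)$ has a bounded density, it is at most $Cb\|F_\Theta'\|_1$ in absolute value.

For the second term, expand the square. Each of the three resulting expectations is bounded by $CE|F_{K''}(g_v(X))|$ for the corresponding $j$. Since $|g_v-f|\le b$,
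\[
|F_{K''}(g_v(x))|\le|F_{K''}(f(x))|+\int_{f(x)-b}^{f(x)+b}|F_{K''}'(t)|\,dt .
\]
Moreover $F_{K''}=bF_{K'}'$. The bounded density of $f(X)$ thus gives the bound $Cb(\|F_{K'}'\|_1+\|F_{K''}'\|_1)$. Both $K'$ and $K''$ are admissible choices of $\Theta$, so \eqref{eq:tv} completes the proof.
\end{proof}

\subsection{Counting Degenerate Cubes}

In this subsection and the next, $s>d$ and all cubes are dyadic. Since $q\ge1/L$, Assumption \ref{a3} implies
\begin{equation}\label{eq:leb}
\vol\{|f-t|\le u\}\le L^2u .
\end{equation}
For a cube $Q$ of side $\ell$, let $p_Q$ be the Taylor polynomial of $f$ at its center, of degree less than $s$. Then $|\nabla^j(f-p_Q)|\le C\ell^{s-j}$ on $Q$ for $j=0,1,2$. Put $g_Q=\sup_Q|\nabla f|$. The range of $f$ on $Q$ has length at most $d\ell g_Q$, so \eqref{eq:leb} gives
\begin{equation}\label{eq:grad}
g_Q\ge c\ell^{d-1}.
\end{equation}
Write $\osc_Q\nabla f=\sup_{x,y\in Q}|\nabla f(x)-\nabla f(y)|$. Call $Q$ \emph{regular} if $\osc_Q\nabla f\le\frac12\inf_Q|\nabla f|$, and \emph{singular} otherwise. Subcubes of a regular cube are regular. A singular cube satisfies $\osc_Q\nabla f>g_Q/3$.

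\begin{lemma}[Codimension one]\label{l:one}
For every $\eta>0$, a cube of side $\ell$ contains at most $C_\eta(\ell/\ell')^{d-1+\eta}$ singular cubes of side $\ell'\le\ell$.
\end{lemma}

\begin{proof}
Let $M$ be a power of two. The constants in this paragraph do not depend on $M$. Let $Q$ have side $\ell$, and let $Q'\subset Q$ be singular with side $\ell/M$. By \eqref{eq:grad} and $s>d$, if $\ell\le\ell_0(M)$ then $|\nabla f-\nabla p_Q|\le g_{Q'}/20$ on $Q'$. Hence $\osc_{Q'}\nabla p_Q\ge g_{Q'}/5$ and $\sup_{Q'}|\nabla p_Q|\le2g_{Q'}$. For some $i,j$, it follows that $\sup_{Q'}|\partial_i\partial_jp_Q|\ge cMg_{Q'}/\ell$. By Markov's polynomial inequality, a polynomial of bounded degree exceeds half its maximum modulus on a fixed fraction of a cube. On a fixed fraction of $Q'$ we thus have
\[
|\partial_i\partial_jp_Q|>cM|\partial_jp_Q|/\ell .
\]
By \eqref{eq:logder}, the points of $Q$ satisfying such an inequality have volume at most $C\ell^d/M$. So $Q$ contains at most $C_1M^{d-1}$ singular cubes of side $\ell/M$.

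Choose $M$ with $M^\eta\ge C_1$ and iterate, using that all ancestors of a singular cube are singular. The scales above $\ell_0(M)$ and one incomplete step cost a constant factor.
\end{proof}

The next lemma is where $3(d-1)/2$ enters. Above this smoothness, the margin condition leaves no room for a hypersurface of inflection points.

\begin{lemma}[Codimension two]\label{l:two}
Let $d\ge3$ and $s>3(d-1)/2$. Fix $C_0$ and define
\[
Z_u=\{x:\ |\nabla f(x)|\le C_0u^{s-1},\ |\nabla^2f(x)|\le C_0u^{s/3}\}.
\]
For every $\eta>0$ and dyadic $u\le1$, the set $Z_u$ meets at most $C_\eta u^{-(d-2)-\eta}$ cubes of side $u$.
\end{lemma}

\begin{proof}
Note that $s>3$, and that $Z_u\subset Z_\ell$ for $u\le\ell$. By the same iteration as above, it suffices to prove the following. If $Q$ has side $\ell\le\ell_0(M)$, then $Z_\ell$ meets at most $C_1M^{d-2}$ of its subcubes of side $\varepsilon=\ell/M$, with $C_1$ independent of $M$.

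Since $s-2\ge s/3$, the set $Z_\ell\cap Q$ is contained in
\[
Z=\{x\in Q:\ |\nabla p_Q(x)|\le C\ell^{s-1},\ |\nabla^2p_Q(x)|\le C\ell^{s/3}\}.
\]
On $Z$, the function $f$ obeys the same bounds with a larger constant. By (F1), $f(Z)$ is covered by $C$ intervals of length $C\ell^s$. Put $r=\ell^{s/3}\le\ell$. The third derivatives of $f$ are bounded, so for $x\in Z$ and $y\in Q$ with $|y-x|\le r$,
\[
|f(y)-f(x)|\le C(\ell^{s-1}r+\ell^{s/3}r^2+r^3)\le C\ell^s .
\]
By \eqref{eq:leb}, the $r$-neighborhood of $Z$ in $Q$ has volume at most $C\ell^s$. Any axis-parallel line meeting $Z$ meets this neighborhood in length at least $r$. Hence $\vol Z\le C\ell^s$, and each projection of $Z$ onto a coordinate hyperplane has $(d-1)$-volume at most $C\ell^{2s/3}$.

We convert these bounds into a count by the argument of \citet{davenport1951}. A semialgebraic set of bounded complexity meets each line in a bounded number of intervals. Thickening it by $\varepsilon$ in one coordinate therefore adds at most $C\varepsilon$ times the volume of its projection along that coordinate. Applying this to each coordinate in turn yields
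\[
\varepsilon^{-d}\vol\big(Z+[-\varepsilon,\varepsilon]^d\big)\le C\sum_{I\subset\{1,\dots,d\}}\varepsilon^{-\#I}\vol_{\#I}(\mathrm{proj}_IZ).
\]
The left side bounds the number of subcubes meeting $Z$. Using the trivial bound $\ell^{\#I}$ when $\#I\le d-2$, the right side is at most
\[
C\big\{M^{d-2}+M^{d-1}\ell^{2s/3-(d-1)}+M^d\ell^{s-d}\big\}.
\]
Both powers of $\ell$ are positive, which proves the claim for $\ell\le\ell_0(M)$.
\end{proof}

\subsection{Proof of Lemma \ref{l:geom}}

For a cube $Q$ of side $\ell$, put $\sigma_Q=m_Q(\ell^s)/\ell^s$. By \eqref{eq:leb}, $\sigma_Q\le L^2$. Let $T(\ell)$ be the sum of $\sigma_Q$ over the singular cubes of side $\ell$.

\medskip\noindent\emph{Step 1: reduction to singular cubes.} We claim that for any fixed $\kappa>1$,
\begin{equation}\label{eq:red}
T(\ell)\le C\ell^{-\kappa}\ \text{ for all dyadic }\ell\le 1\quad\Longrightarrow\quad\Sigma_h\le C'h^{s-\kappa}.
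\end{equation}
The singular cubes of side $h$ contribute $h^sT(h)$ to $\Sigma_h$. Every other cube of side $h$ lies in a maximal regular cube $Q$, of side $\ell\ge h$. Some partial derivative of $f$ has modulus at least $g_Q/2$ throughout $Q$. Each subcube $Q'$ of side $h$ then has $m_{Q'}(h^s)\le4h^{s+d-1}/g_Q$. Together these subcubes contribute at most $4h^{s-1}\ell^d/g_Q$.

By \eqref{eq:grad}, $g_Q\ge c\ell^{s-1}$, so $f(Q)$ is covered by $C\ell^{1-s}g_Q$ intervals of length $\ell^s$. The pigeonhole principle gives $\ell^{d-1}/g_Q\le C\sigma_Q$. Thus $Q$ contributes at most $Ch^{s-1}\ell\sigma_Q$. If $Q$ is the unit cube, this is at most $Ch^{s-1}$. Otherwise its parent $Q^+$ is singular and $\sigma_Q\le2^s\sigma_{Q^+}$. The total contribution of such cubes is at most
\[
Ch^{s-1}\sum_{h\le\ell\le1/2}\ell\,T(2\ell)\le Ch^{s-\kappa},
\]
where $\ell$ is dyadic. This proves \eqref{eq:red}.

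Lemma \ref{l:one} allows $\kappa=d-1+\eta$, which proves (i). It also proves (ii) when $s>3d/2-1$, and in particular when $d=2$.

\medskip\noindent\emph{Step 2: the remaining range.} Let $d\ge3$ and $s=3(d-1)/2+\zeta$ with $0<\zeta\le1/2$. We may assume that $\ell$ is small. Put $\sigma_0=\ell^{(1-\zeta)/2}$. By Lemma \ref{l:one}, the singular cubes with $\sigma_Q\le\sigma_0$ contribute at most $C\sigma_0\ell^{-(d-1)-\eta}$ to $T(\ell)$.

Group the other singular cubes by the dyadic $u\le1$ for which $\sigma_0/u<\sigma_Q\le2\sigma_0/u$. Then $u\ge\ell^{1/2}/L^2\ge\ell$, so there are $O(\log(1/\ell))$ groups. For $Q$ in group $u$, choose $t$ such that $\{x\in Q:|f(x)-t|\le\ell^s\}$ has volume at least $\sigma_0\ell^s/u$. Apply \eqref{eq:logder} to $p_Q-t$ and to each $\partial_jp_Q$, with
\[
r=c\,\sigma_0\ell^{s-d+1}/u\le\ell .
\]
If $c$ is small, some point $x$ of this set avoids all the exceptional sets. There $|p_Q(x)-t|\le C\ell^s$, and hence $|\nabla p_Q(x)|\le C\ell^s/r$ and $|\nabla^2p_Q(x)|\le C\ell^s/r^2$. Since $r\le\ell$, the same bounds hold for $f$. Using $\ell\le Cu^2$, we obtain
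\[
|\nabla f(x)|\le Cu\,\ell^{d-3/2}\le Cu^{2d-2},\qquad|\nabla^2f(x)|\le Cu^2\ell^{(d-3)/2}\le Cu^{d-1}.
\]
As $s\le3d/2-1$, we have $2d-2\ge s-1$ and $d-1\ge s/3$. So $x\in Z_u$ for a suitable fixed $C_0$, and $Q$ lies in a cube of side $u$ that meets $Z_u$. By Lemmas \ref{l:one} and \ref{l:two}, the group has at most
\[
Cu^{-(d-2)-\eta}(u/\ell)^{d-1+\eta}=Cu\,\ell^{-(d-1)-\eta}
\]
members. It therefore contributes at most $C\sigma_0\ell^{-(d-1)-\eta}$.

Summing over the groups gives $T(\ell)\le C\ell^{-\kappa}$ with $\kappa=d-3/2+\zeta/2+2\eta>1$. Take $\eta=\zeta/8$. Then $s-\kappa=d/2+\zeta/4$, and \eqref{eq:red} proves (ii). \qed

\section{Proofs of Results in Section 5}

\subsection{Proof of Theorem \ref{t:upper} and Proposition \ref{p:clt}}

Uniformly over $\cP(s,L)$, with probability tending to one,
\[
\|\hat f-f\|_\infty+\|\hat w-w\|_\infty\le Ch^s .
\]
This is the usual uniform rate \citep{stone1982}. Indeed, by Bernstein's inequality and a union bound over cubes, all rescaled Gram matrices are well conditioned and all noise terms are $O(\{\log n/(nh^d)\}^{1/2})=O(h^s)$. The approximation error is also $O(h^s)$. We condition on $\hat f,\hat w$ satisfying this bound.

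\medskip\noindent\emph{Bias.} The difference $K(\Delta\hat f/b)-\one(\Delta f>0)$ vanishes unless $|\Delta f|\le2b$. The second term of $\hat G$ has mean $O(h^s)$. So $\hat G$ has bias $O(b)$ for every $s>0$. By Lemmas \ref{l:bias} and \ref{l:geom}, the bias is $O(h^{2s-d+1-\eta})$ for every $\eta>0$ if $s>d$, and it is $o(n^{-1/2})$ if $s>s^*$.

The estimator $\hat V$ has the same bias. For $\hat R$, note that $K(\Delta\hat w/b)-\one(\Delta w>0)$ is almost surely antisymmetric in $(X,X')$. The first term of $\hat R$ therefore estimates $\bar G_Y$ with bias
\[
\tfrac12E\big[\Delta w\,\{K(\Delta\hat w/b)-\one(\Delta w>0)\}\big]=O(b^2).
\]
This is negligible in all three cases.

\medskip\noindent\emph{Fluctuations.} The kernels averaged by $\U_1$ are bounded. The kernel averaged by $\U_2$ is bounded by $Cb^{-1}\one(|\Delta f|\le2b)$, so its second moment is $O(1/b)$. In the Hoeffding decompositions, the degenerate parts thus have variance $O(1/(n^2b))=o(1/n)$.

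For the first term of $\hat G$, the two first-order projections add up to $\phi_f+O(b)$ before centering. For the first term of $\hat R$, they add up to $\phi_w+O(b)$. For the $\U_2$ term, the projection on the second argument is $O(h^s)$. The projection on the first is $\{\Gamma^S-\hat f(X)\}\hat\omega(X)$, where
\[
\hat\omega(X)=E[\Delta\hat w\;b^{-1}K'(\Delta\hat f/b)\mid X]=E[\Delta w\;b^{-1}K'(\Delta f/b)\mid X]+O(1/\log n).
\]
The last step uses that $K'$ is Lipschitz and $h^s/b=1/\log n$. All these projections are uniformly bounded. The conditional variance is therefore $O(1/n)$, and Theorem \ref{t:upper} follows from Chebyshev's inequality.

Now fix $P$. Apply Lebesgue's differentiation theorem to $p_f(t)$ and to $p_f(t)E[w(X)\mid f(X)=t]$. It shows that $E[\Delta w\;b^{-1}K'(\Delta f/b)\mid X]\to\omega(X)$ almost surely and boundedly. Each projection thus converges in $L_2$. The central limit theorem for the two independent samples gives Proposition \ref{p:clt}. \qed

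\subsection{Proof of Theorem \ref{t:lower}}\label{s:lower}

\noindent\emph{Step 0: parameters.} The models are nested, and the hypotheses persist when $s$ is increased slightly. We may therefore assume that $s>1$ is rational and not an integer. Fix $\eta>0$ so small that
\begin{equation}\label{eq:eta}
\frac{s(1+\vartheta+\eta)}{2s+d}<\gamma,\qquad s(\vartheta+\eta)<\frac d2 .
\end{equation}
The second condition is feasible in Case (II) because $s/k<(d-1)/(k-1)<d/2$. The hypotheses of that case also imply $k<d\le s$.

In Case (I), put $d_0=d$ and $a=1$. In Case (II), put $d_0=d-1$ and choose a rational $a<1$ with $0<a-(1-1/k)<\eta/2$ and $as<d_0$. In both cases $d_0\ge2$ and $1<as<d_0$. Choose a large power of two $N$ such that $B=(2N)^s$ and $B_0=B^a$ are powers of two and
\[
2N<B,\qquad N\le B_0\le N^{d_0},\qquad 4^{d_0}d_0\le B^{\eta/2}.
\]
Let $J$ be the least integer such that $h=(2N)^{-J}$ satisfies $nh^{2s+d}\le h^\eta$. Put $\varepsilon=h^s=B^{-J}$. Constants below may depend on $\eta$ and $N$, but not on $n$ or $J$.

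\medskip\noindent\emph{Step 1: the staircase.} For $v=0,\dots,N-1$, let $I_v=[(v+\frac14)/N,(v+\frac34)/N]$. Put $g_0(x)=x$. Choose a smooth $g_1$ on $[0,1]$ with $g_1'>0$ that is the identity near $0$ and $1$, is affine near each $I_v$, and maps $I_v$ onto $[(2v+1)/B,(2v+2)/B]$. Define recursively
\[
g_{j+1}(x)=\begin{cases}B^{-1}\{2v+1+g_j(2N(x-\min I_v))\},&x\in I_v,\\ g_1(x),&x\notin\bigcup_vI_v.\end{cases}
\]
Iterating the choice of the intervals $I_v$ gives $N^j$ intervals of generation $j$, each labeled by $j$ digits. The difference $g_{j+1}-g_j$ is a sum of disjoint rescaled copies of $g_1-g_0$. Its $l$th derivative is at most $C_l(2N)^{-j(s-l)}$. With $l=\lfloor s\rfloor$,
\[
|g_J^{(l)}(x)-g_J^{(l)}(y)|\le C\sum_j(2N)^{-j(s-l)}\min\{1,(2N)^j|x-y|\}\le C|x-y|^{s-l}.
\]
Hence $\|g_J\|_{C^s}\le C$. Extend $g_J$ smoothly by $g_J(x+1)=g_J(x)+1$, and define
\[
W(y)=\sum_{i=1}^{d_0}\mu_ig_J(y_i),\qquad\mu_i=\min\{N^{i-1},B_0/N\},\qquad y\in[0,N+1]^{d_0}.
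\]
Note that $\mu_1=1$. In Case (I), let $x=y$ and $f_0(x)=W(y)$. In Case (II), let $x=(y,z)$ with $z\in[-1,1]$, and $f_0(x)=W(y)+z^k$. In both cases $X$ is uniform on this box and $w(x)=y_1$. We rescale to the unit cube in Step 3.

\medskip\noindent\emph{Step 2: the margin condition.} We first show that
\begin{equation}\label{eq:frost}
P(W\in I)\le Cu^a\quad\text{for every interval $I$ of length $u$}.
\end{equation}
The integer parts of the $y_i$ only add a constant, so assume $y\in[0,1]^{d_0}$. Condition on the largest $j\le J$ such that every $y_i$ lies in an interval of generation $j$. The digits $v_{i,1},\dots,v_{i,j}$ of these intervals are then independent and uniform. They are also independent of the relative positions $\tilde y_i\in[0,1]$ within the intervals. With $U_m=\sum_i\mu_iv_{i,m}$,
\[
W=\Lambda_j+B^{-j}\sum_i\mu_ig_{J-j}(\tilde y_i),\qquad\Lambda_l=\sum_{m=1}^lB^{-m}\Big(2U_m+\sum_i\mu_i\Big)\in B^{-l}\mathbb Z .
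\]

Each $U_m$ is uniform modulo $B_0$. To see this, note that its first $d_0-1$ terms are congruent to $\sum_{i<d_0}N^{i-1}v_{i,m}$ modulo $B_0/N$, and so are uniform modulo $B_0/N$. Its last term is $(B_0/N)v_{d_0,m}$. Since $B_0$ divides $B$, the value of $\Lambda_l$ determines $U_l$ modulo $B_0$, and together with $U_l$ it determines $\Lambda_{l-1}$. By induction, every atom of $\Lambda_l$ has mass at most $B_0^{-l}=B^{-al}$. Also $|W-\Lambda_l|\le CB^{-l}$ for $l\le j$. This proves \eqref{eq:frost} conditionally for $u\ge B^{-j}$.

The remainder $W-\Lambda_j$ is independent of $\Lambda_j$ and has density at most $CB^j$. For $j=J$ this holds because $g_0$ is the identity. For $j<J$, condition on which $\tilde y_i$ lie outside $\bigcup_vI_v$. At least one does. It is uniform on a set of length $1/2$, on which $g_{J-j}=g_1$ has derivative bounded below. So $W$ has conditional density at most $CB^{j(1-a)}$, which proves \eqref{eq:frost} for $u<B^{-j}$.

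In Case (I), \eqref{eq:frost} says that $f_0(X)$ has a bounded density. In Case (II), the density of $z^k$ at $u$ is at most $C|u|^{1/k-1}$. The density of $f_0(X)$ at $t$ is then at most $CE|t-W|^{1/k-1}$, which is bounded because $a>1-1/k$.

\medskip\noindent\emph{Step 3: perturbations.} Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors, and consider the blocks
\[
\cB_1=\mu_2\mathbf e_1+[0,1]^{d_0},\qquad\cB_2=\mathbf e_2+[0,1]^{d_0}.
\]
The function $W$ takes equal values at corresponding points of the two blocks. A \emph{cell} is a product of generation-$J$ intervals inside a block, multiplied by $[-1,1]$ in Case (II). Each block has $N^{d_0J}$ cells. On a cell with relative coordinates $\tilde y$, we have $W=m+\varepsilon\,\mu\cdot\tilde y$ for a constant $m$, which we call its \emph{level}.

Since $0\le U_l<d_0B_0$, there are at most $(d_0B_0)^J$ levels. Call a cell $Q$ of $\cB_1$ and a cell $Q'$ of $\cB_2$ \emph{matched} if their levels agree. By the Cauchy--Schwarz inequality,
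\begin{equation}\label{eq:pairs}
\#\{\text{matched pairs}\}\ge N^{2d_0J}(d_0B_0)^{-J}.
\end{equation}
The values of $w$ at the centers of any such pair satisfy $w_Q-w_{Q'}\ge1/(2N)$.

Fix an integer $p>2d/\eta$ and a nonzero smooth $\psi\ge0$ with compact support in $(0,1)^{d_0}$. Put $\psi_1=\psi^{p+1}$ and $\psi_2=\psi^p$. Fix a smooth $\chi$ supported in $[-1,1]$ with $0\le\chi\le\chi(0)=1$. Given amplitudes $\alpha=(\alpha_Q)$, define
\[
f_\alpha=f_0+\varepsilon\,\alpha_Q\,\psi_i(\tilde y)\,\chi(z/h)\quad\text{on each cell $Q$ of $\cB_i$},
\]
and $f_\alpha=f_0$ elsewhere. The factor $\chi$ is omitted in Case (I). We require $|\alpha_Q|\le\alpha_0$, where $\alpha_0\le1$ and $\alpha_0|\nabla\psi_i|\le1/2$.

The bumps have disjoint supports, so $\|f_\alpha\|_{C^s}\le C$. Moreover, $f_\alpha$ is the composition of $f_0$ with the map that replaces $\tilde y_1$ by $\tilde y_1+\alpha_Q\psi_i(\tilde y)\chi(z/h)$. This map sends each cell bijectively to itself and has Jacobian at least $1/2$. Thus the density of $f_\alpha(X)$ is at most twice that of $f_0(X)$.

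Apply fixed increasing affine maps that send the box to $[0,1]^d$ and the values of $f_\alpha$ and $w$ into $[1/4,1/2]$. Take $e=1/2$ and $Y(0)=S(0)=0$. Let $Y(1)$ and $S(1)$ be Bernoulli with the rescaled $w$ and $f_\alpha$ as conditional means. All these laws lie in $\cP(s,L)$ for one $L$ independent of $n$, and the law of $\mathcal D_1$ does not depend on $\alpha$. By \eqref{eq:rep}, each of the three targets is an affine function, with fixed nonzero slope, of
\[
\Psi(\alpha)=\frac14\iint\{w(x)-w(x')\}\sgn\{f_\alpha(x)-f_\alpha(x')\}\,dx\,dx'.
\]
We continue to work in the original coordinates.

\medskip\noindent\emph{Step 4: an interaction that moments do not determine.} In Case (I), let $\Phi=\sgn$. In Case (II), let
\[
\Phi(u)=\iint_{\mathbb R^2}\{\sgn(z^k-z'^k+u)-\sgn(z^k-z'^k)\}\,dz\,dz'=c_k\sgn(u)|u|^{2/k}.
\]
The second equality follows by scaling. The constant $c_k$ is positive, and it is finite because $\{|z^k-z'^k|\le1\}$ has finite area for $k\ge3$. Define
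\[
H(\alpha_1,\alpha_2)=\iint\Phi\big(\mu\cdot y+\alpha_1\psi_1(y)-\mu\cdot y'-\alpha_2\psi_2(y')\big)\,dy\,dy',
\]
with $y,y'\in[0,1]^{d_0}$. The change of variables in Step 3 moves $\alpha_1,\alpha_2$ into smooth Jacobians, so $H$ is smooth near the origin.

Let $\rho$ be the density of the image of $\psi^{p(p+1)}(y)\,dy$ under $y\mapsto\mu\cdot y$. It is smooth, compactly supported and nonzero. Since $\psi_1^p=\psi_2^{p+1}=\psi^{p(p+1)}$,
\[
\partial_1^p\partial_2^{p+1}H(0,0)=\pm\iint\Phi'(t-t')\rho^{(p)}(t)\rho^{(p)}(t')\,dt\,dt'.
\]
For smooth $\Phi$, this follows by differentiating and integrating by parts. It extends to our $\Phi$ by mollification, with $\Phi'$ taken as a distribution. Here $\Phi'$ is a positive multiple of the Dirac mass or of $|u|^{2/k-1}$. Both have strictly positive Fourier transforms, so the derivative is nonzero.

Let $\nu_1$ and $\nu_2$ be the signed measures representing finite differences at $0$ of orders $p$ and $p+1$, normalized to total variation one. For a small fixed step, they are supported in $[-\alpha_0,\alpha_0]$ and
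\[
H_*=\iint H\,d\nu_1\,d\nu_2\ne0 .
\]
Write $\nu_i=(\nu_i^+-\nu_i^-)/2$ with probability measures $\nu_i^\pm$. The measures $\nu_i^+$ and $\nu_i^-$ have equal moments of every order below $p$.

\medskip\noindent\emph{Step 5: two priors with separated targets.} Take sign vectors $\xi,\xi'$ indexed by levels. Draw the amplitudes independently. On a cell of level $m$, use the law $\nu_1^{\xi_m}$ in $\cB_1$ and $\nu_2^{\xi'_m}$ in $\cB_2$. Let $\bar\Psi(\xi,\xi')$ be the prior mean of $\Psi$.

The function $\Psi$ is a sum of terms that each involve at most two amplitudes. So $\bar\Psi$ is a polynomial of degree at most two in the signs. When we average $\bar\Psi(\xi,\xi)-\bar\Psi(\xi,-\xi)$ over uniform $\xi$, only the monomials $\xi_m\xi_m'$ survive. The average equals the sum over matched pairs of
\[
\mathcal I_{QQ'}=\int_Q\int_{Q'}\{w(x)-w(x')\}\left[\iint\sgn\{f_\alpha(x)-f_\alpha(x')\}\,d\nu_1(\alpha_Q)\,d\nu_2(\alpha_{Q'})\right]dx'\,dx .
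\]
Put $r=1$ in Case (I) and $r=\varepsilon^{1/k}$ in Case (II). We claim that, uniformly over matched pairs,
\begin{equation}\label{eq:pair}
\mathcal I_{QQ'}=h^{2d_0}r^2\{(w_Q-w_{Q'})H_*+o(1)\}.
\end{equation}
In Case (I), this follows by passing to relative coordinates, since $w$ varies by $O(h)$ on a cell. In Case (II), also substitute $z=r\tilde z$ and $z'=r\tilde z'$. The bracket is then the same function for all matched pairs. It is bounded, and it vanishes outside the set $\{|\tilde z^k-\tilde z'^k|\le C\}$, which has finite area. Since $s>k$, we have $r/h\to0$ and $\chi(r\tilde z/h)\to1$. Dominated convergence and the definition of $\Phi$ give \eqref{eq:pair}.

By \eqref{eq:pairs}, \eqref{eq:pair} and the choices in Step 0, there is a $\xi$ such that, for large $n$,
\[
\Delta_n:=|\bar\Psi(\xi,\xi)-\bar\Psi(\xi,-\xi)|\ge c\,(4^{d_0}d_0)^{-J}r^2\varepsilon^a\ge c\,\varepsilon^{1+\vartheta+\eta}.
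\]
We use the priors indexed by $(\xi,\xi)$ and $(\xi,-\xi)$.

Changing one amplitude changes $f_\alpha$ by $O(\varepsilon)$ on a set of volume $O(h^d)$. Since $f_\alpha(X)$ has a bounded density, this changes $\Psi$ by $O(\varepsilon h^d)$. There are at most $2h^{-d}$ cells. By the Efron--Stein inequality, $\Psi$ has variance $O(\varepsilon^2h^d)$ under either prior. By \eqref{eq:eta}, this is $o(\Delta_n^2)$.

\medskip\noindent\emph{Step 6: the data cannot distinguish the priors.} Condition on the covariates and treatments in $\mathcal D_2$. Under either prior, the surrogate responses in different bump supports are independent, and the other responses have a fixed law.

Suppose that one support contains $n_Q$ observations. Their likelihood ratio against $\alpha_Q=0$ is $\prod_i(1+\alpha_Qu_i)$. Under $\alpha_Q=0$, the $u_i$ are independent and centered, with $|u_i|\le C\varepsilon$. In the difference of the two mixture likelihood ratios, all products of fewer than $p$ factors $u_i$ cancel. The remaining products are orthogonal. The squared $L_2$ norm of the difference is therefore at most
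\[
4\sum_{l\ge p}\binom{n_Q}{l}(C\varepsilon)^{2l}.
\]
Now $E\binom{n_Q}{l}\le(Cnh^d)^l/l!$ and $nh^d\varepsilon^2\le h^\eta$. By the Cauchy--Schwarz inequality, the expected total variation distance for one support is $O(h^{\eta p/2})$. Summing over the supports, the two mixture laws of the data are at distance $O(h^{\eta p/2-d})=o(1)$.

Given any estimator of $\Psi$, test between the priors by choosing the nearer prior mean. The two error probabilities sum to at least $1-o(1)$. Under each prior, $\Psi$ is within $o_P(\Delta_n)$ of its mean. So under one of them, the estimator errs by more than $\Delta_n/4$ with probability at least $1/2-o(1)$. Finally, $h\asymp n^{-1/(2s+d+\eta)}$ and \eqref{eq:eta} give $n^\gamma\Delta_n\to\infty$. \qed

\subsection{Proof of Corollary \ref{c:main}}

Take $X$ uniform, $f(x)=(1+x_1)/4$ and $w(x)=1/4+t(1-x_1)$ with $t\in[1/8,1/4]$, and use Bernoulli responses as above. All three targets are affine in $t$ with nonzero slope. Two values of $t$ at distance $cn^{-1/2}$ cannot be tested consistently, so $\gamma(s,d)\le1/2$. Theorem \ref{t:upper} gives equality for $s>s^*$.

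Parts (i) and (ii) combine Theorems \ref{t:upper} and \ref{t:lower}. Here $s<k(d-1)/(k-1)$ is equivalent to $k<s/(s-d+1)$, and $k=3$ is admissible for $d\le s<3(d-1)/2$. In that range $\gamma(s,d)\le4s/\{3(2s+d)\}<1/2$. For $s<d$, part (i) and monotonicity give $\gamma(s,d)<1/3$.

Part (iii) follows by taking one-sided limits. For $d\ge4$, both bounds in (ii) tend to $(2d-2)/(4d-3)$ as $s$ increases to $s^*$. \qed

\end{document}
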